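\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\bf Exponentially Fewer Permutations by Using About Twice the Data\\[2mm]
\large A Sharp Trade-off for Black-Box Sign-Flipping Tests at Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Monte Carlo or subgroup permutation test needs $1/\alpha$ evaluations of its statistic to reject at level $\alpha$.
We determine how much additional data it takes to avoid this cost when $\alpha$ is small and the statistic is an arbitrary black box.
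We consider a fixed finite group that acts on each observation, which covers sign-flipping and two-sample problems.
The benchmark is a test on $n$ i.i.d.\ observations that rejects above a non-random threshold.
This threshold lies in a given grid and bounds the full-group critical value with high probability; the size of the grid and $\log n$ are at most a small power of $1/\alpha$.
We construct a test that is valid in finite samples and has the power of the benchmark up to $\varepsilon$.
It uses $(2+\varepsilon)n$ observations and a number of evaluations that is polynomial in $\log(1/\alpha)$ and $\log n$.
With an additional $O(\alpha^{-\gamma})$ evaluations, $0\le\gamma\le1$, it needs only $(2-\gamma+\varepsilon)n$ observations.
For sign-flipping in a Gaussian location model, we prove that no black-box test improves on the factor $2-\gamma$.
The test multiplies evidence from many tiny random subgroups.
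\end{abstract}

\noindent{\it Keywords:} Bahadur efficiency, e-value, group invariance test, permutation test, query complexity, subgroup.

\newpage

\section{Introduction}\label{sec:intro}
A permutation test allows the analyst to pick any statistic, however complicated, and still controls the type I error in finite samples.
This freedom has kept such tests in use since \citet{fisher1935}.
It is shared by all tests of a hypothesis of the form
\begin{align}\label{eq:null}
	H_0 : GX \overset{d}{=} X \text{ for every } G\in\mathcal{G},
\end{align}
where $\mathcal{G}$ is a finite group of transformations of the data $X$.
Given a statistic $T$, the \emph{full-group test} rejects if $\PP_{\overline{G}}[T(\overline{G}X)\ge T(X)]\le\alpha$, with $\overline{G}$ uniform on $\mathcal{G}$.

The group is rarely small enough to enumerate, so one ranks $T(X)$ among $M$ values instead.
These may come from a random sample of the group \citep{dwass1957,hemerik2018}, from a subgroup \citep{chung1958,koninghemerik}, or from a Markov chain or a non-uniform distribution \citep{besag1989,ramdas2023}.
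A larger $M$ is usually thought to buy more power.
\citet{koning2023} showed that it need not.
A tiny subgroup can stop the signal from ``leaking'' into the reference distribution, and can thereby make the maxT method more powerful than the entire group does.
This raises the question of how few transformations one really needs to obtain the power of the full group.

All the methods just listed meet the same floor: a rank among $M$ values cannot produce a $p$-value below $1/M$.
The e-values of \citet{dombowsky2026} are likewise bounded by the number of values compared.
This matters whenever many hypotheses are tested, as in genetics, where $\alpha=5\cdot10^{-8}$ is standard.
It also means that the Bahadur efficiency of a permutation test is not inherited by its Monte Carlo version, as \citet{ramdas2026} points out.

Several methods go below the floor.
Tail extrapolation \citep{knijnenburg2009}, partitioning of the group \citep{segal2018} and multilevel splitting \citep{golikov2026} estimate a small $p$-value, but an estimate need not be a valid $p$-value.
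The importance sampling $p$-values of \citet{harrison2012} are valid, but their power depends on a proposal distribution that suits the statistic.
One can also split the data into batches and combine their Monte Carlo $p$-values.
This takes at least $\log(1/\alpha)/\log M$ batches, each large enough for the statistic to detect the signal.
We are not aware of a method that goes far below the floor, for arbitrary statistics, at a bounded cost in sample size.

\subsection{Contributions}
Our main contribution is such a method, together with the exact constant in its cost.
We consider a fixed finite group acting on each of a number of i.i.d.\ observations, and a small level $\alpha$.
The benchmark uses $n$ observations and rejects if $T\ge t$, where the non-random threshold $t$ bounds the full-group critical value with high probability.
We require that $t$ lies in a given grid, and that the size of the grid and $\log n$ are at most a small power of $1/\alpha$.
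Up to an arbitrarily small loss in power and in the constant, we find that
\begin{align}\label{eq:law}
	\alpha^{-\gamma}\text{ evaluations of } T \quad\text{and}\quad (2-\gamma)\,n \text{ observations}
\end{align}
suffice to match the benchmark, for every $\gamma\in[0,1]$.
Here the number of evaluations omits a constant factor and an overhead that is polynomial in $\log(1/\alpha)$ and $\log n$ (Theorem~\ref{thm:upper}).

The case $\gamma=0$ is the most surprising.
About twice the data reduces the number of transformations from $1/\alpha$ to this polylogarithmic overhead.
The statistic need not be smooth, convex, monotone or symmetric, and no Markov chain is assumed to mix.
The level of the test is guaranteed under \eqref{eq:null} alone.

We also show that \eqref{eq:law} cannot be improved (Theorem~\ref{thm:lower}).
The lower bound applies to every adaptive procedure that accesses the statistic as a black box and is valid for all statistics.
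It holds for sign-flipping in a high-dimensional Gaussian location model, with a convex statistic and $n$ at least a large multiple of $\log(1/\alpha)$.

Our test passes through a long sequence of tiny random subgroups and multiplies the evidence they provide.
Its validity rests on two known devices: e-values for invariance under a subgroup \citep{koningevalues}, and the weights obtained by reversing a Markov chain \citep{crooks1998,neal2001,burda2015}.
Transforming blocks of observations together is also used by \citet{domingo2025}, in order to make each evaluation cheaper.
What is new is the way these devices are combined with subsampling, and the analysis of the power.
The constants in that analysis are large, so our results describe what is possible and do not yet give a practical procedure.

\section{Black-box group invariance tests}\label{sec:setting}
Let $H$ be a group with $h\ge2$ elements that acts measurably on a space $\mathcal{X}$.
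We observe $X=(X_1,\dots,X_N)\in\mathcal{X}^N$, and call the $X_i$ its \emph{rows}.
The group in \eqref{eq:null} is $\mathcal{G}=H^N$, which acts on each row separately.

The main example is sign-flipping, where $H=\{-1,1\}$ and $\mathcal{X}=\mathbb{R}^p$.
In a design with matched sets of size $k$, a row is a matched set and $H$ consists of the permutations of its $k$ members.
A row may also consist of an outcome and a randomized treatment label, with $H$ shifting the label.

A \emph{statistic} $T$ is a measurable real function of a finite sequence of rows.
An \emph{evaluation} is the computation of $T((GX)_S)$ for some $G\in\mathcal{G}$ and non-empty $S\subseteq\{1,\dots,N\}$, where the subscript selects the rows in $S$.
A \emph{black-box test with budget $M$} is a randomized procedure that sees $X$, makes at most $M$ adaptively chosen evaluations, and has no other access to $T$.
It has \emph{level $\alpha$} if it rejects with probability at most $\alpha$ for every statistic and every law that satisfies \eqref{eq:null}.
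Monte Carlo tests, subgroup tests and their sequential versions are all of this form.

\subsection{The benchmark}
To study power, we let the rows be i.i.d.\ from an arbitrary distribution, and write $X^n$ for a sample of $n$ such rows.
The upper tail of the reference distribution at $t$ is
\begin{align*}
	\pi_t(X^n)=\PP_{\overline{G}}\left[T(\overline{G}X^n)\ge t\right],
\end{align*}
where $\overline{G}$ is uniform on $H^n$.
The benchmark is the power $\PP[T(X^n)\ge t]$ at a non-random threshold $t$ that satisfies
\begin{align}\label{eq:bench}
	\PP\left[\pi_t(X^n)>\alpha^{1-\delta}\right]\le\delta
\end{align}
for a small constant $\delta>0$.

There are two standard ways to meet this condition.
First, it holds if $t$ exceeds the critical value of the level $\alpha$ full-group test with probability at least $1-\delta$.
Placing a non-random number between the critical value and the statistic is the usual way to prove that a permutation test is consistent; see for example \citet{dobriban2022}.
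Second, it holds if
\begin{align}\label{eq:oracle}
	\PP\left[T(\overline{G}X^n)\ge t\right]\le\alpha
\end{align}
and $\alpha^\delta\le\delta$, by Markov's inequality.
The benchmark is then the oracle test that knows the null distribution of the statistic.

The black-box test is not told whether any threshold satisfies \eqref{eq:bench}, and it must keep its level if none does.
It therefore has to find its own evidence that large values of $T$ are rare.

\section{The trade-off between data and permutations}\label{sec:results}
\subsection{What can be achieved}

\begin{thm}\label{thm:upper}
For every $h\ge2$ and $\varepsilon\in(0,1)$ there are constants $\delta,\alpha_0,C>0$ with the following property.
Let $\alpha\le\alpha_0$, $\gamma\in[0,1]$ and $n\ge3$, and let $\mathcal{T}\subset\mathbb{R}$ be a non-empty grid with $|\mathcal{T}|\log n\le\alpha^{-\delta}$.
Then there is a black-box test on $N=\lceil(2-\gamma+\varepsilon)n\rceil$ rows such that:
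\begin{enumerate}[(i)]
	\item its budget is at most $C\alpha^{-\gamma}+C\{\log(1/\alpha)\log n\}^7$;
	\item it has level $\alpha$;
	\item for every statistic, every law with i.i.d.\ rows and every $t\in\mathcal{T}$ that satisfies \eqref{eq:bench}, its power is at least $\PP[T(X^n)\ge t]-\varepsilon$.
\end{enumerate}
\end{thm}

The test is described in Section~\ref{sec:test}.
It only evaluates the statistic on samples of exactly $n$ rows, so nothing is assumed about how $T$ behaves at other sample sizes.

Under the usual conditions for the efficiency theory of \citet{bahadur1967}, the threshold and the grid disappear from the statement.
Suppose that $T(X^n)\to t_*$ and $-n^{-1}\log\pi_t(X^n)\to\Gamma(t)$ in probability for all $t$ near $t_*$, where $\Gamma$ is continuous and positive.
The full-group $p$-value is then $\exp\{-n\Gamma(t_*)+o_{\PP}(n)\}$.
So the full-group test needs about $\log(1/\alpha)/\Gamma(t_*)$ rows.

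\begin{cor}\label{cor:bahadur}
Assume these conditions, fix $\varepsilon\in(0,1)$ and write $L=\log(1/\alpha)$.
For all small $\alpha$, there is a level $\alpha$ black-box test on $\lceil(2+\varepsilon)L/\Gamma(t_*)\rceil$ rows with budget $O((L\log L)^7)$ and power at least $1-\varepsilon$.
It depends only on $H$, $\alpha$, $\varepsilon$ and the number of rows.
\end{cor}

In other words, a polynomial number of evaluations retains a Bahadur efficiency arbitrarily close to one half.

Theorem~\ref{thm:upper} also applies to the classical two-sample problem with fixed sample sizes.
Let $T$ be a statistic of two independent i.i.d.\ samples from $P_1$ and $P_2$, of sizes $n_1=an/h$ and $n_2=(h-a)n/h$, for integers $0<a<h$.

\begin{cor}\label{cor:two}
For every $h$ and $\varepsilon\in(0,1)$ there are $\delta,\alpha_0,C>0$ such that the following holds for $n\ge C$ and for $\alpha$, $\gamma$ and $\mathcal{T}$ as in Theorem~\ref{thm:upper}.
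There is a test on samples of sizes $\lceil(2-\gamma+\varepsilon)n_1\rceil$ and $\lceil(2-\gamma+\varepsilon)n_2\rceil$ that evaluates $T$ on relabelled subsamples, within the budget in (i), and has level $\alpha$ for every $T$ if $P_1=P_2$.
Its power is at least $\PP[T\ge t]-\varepsilon$ for every $t\in\mathcal{T}$ such that $T\ge t$ has probability at most $\alpha$ when both samples are drawn from $(n_1P_1+n_2P_2)/n$.
\end{cor}

\subsection{Optimality under Gaussianity}
The next result shows that the factor $2-\gamma$ is a property of the problem and not of our test.

\begin{thm}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $\alpha_0,C>0$ with the following property.
Let $\alpha\le\alpha_0$, $\gamma\in[0,1]$, $n\ge C\log(1/\alpha)$ and $N\le(2-\gamma-\varepsilon)n$.
Then there are a dimension $p$ and a threshold $t$ such that the following holds for sign-flipping on $\mathbb{R}^p$.
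For every level $\alpha$ black-box test on $N$ rows with budget $\alpha^{-\gamma}$, there are a convex statistic $T$ and a mean $\mu$ for which, with i.i.d.\ rows from $\mathcal{N}(\mu,I_p)$,
\begin{align*}
	\PP\left[T(X^n)\ge t\text{ and }\pi_t(X^n)\le\alpha\right]\ge1-\varepsilon,
\end{align*}
while the black-box test has power at most $\varepsilon$.
\end{thm}

In particular, the full-group test on $n$ rows has power at least $1-\varepsilon$ in this example.
The statistic is the standardized mean of one column, truncated from below near its critical value.
With $\alpha^{-\gamma}$ evaluations, it cannot be told apart from a truncated maximum over $\alpha^{-(1-\gamma)}$ columns.
A test that is valid for both statistics must therefore pay for $\alpha^{-(1-\gamma)}$ comparisons that were never made.
It effectively works at level $\alpha^{2-\gamma}$, which takes $2-\gamma$ times as much data.

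\section{The peeling test}\label{sec:test}
The test removes small random blocks of rows until about $n$ rows are left, and collects a little evidence from each block.
Between removals it re-randomizes the remaining rows, while favouring transformations under which subsamples stay significant.

\subsection{Construction}
Write $L=\log(1/\alpha)$.
We use small constants $\eta,f>0$, a number of blocks $b$ of order $L\log n$, a number of stages $R\le2b$, a weight $\beta$ of order $L$, an integer $K$ of order $b^3$, an integer $m\le\alpha^{-\gamma}+1$ and a constant number of runs $k_0$.
Their values are listed in Section~\ref{appn:level}.
A \emph{$\kappa$-thinning} of a set keeps each element independently with probability $\kappa$.
We put $\kappa_s=(1-1/b)^{R-s}$.

Fix a threshold $t$.
For $y\in H^N$ and a set of rows $S$, let $a_S(y)=1$ if $|S|\ge n$ and the statistic of the first $n$ rows of $(yX)_S$ is at least $t$.
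Let $a_S(y)=0$ otherwise.

A \emph{run} starts from the state $y_0=\id$ and the set of active rows $I_0=\{1,\dots,N\}$.
Stage $s=1,\dots,R$ consists of four steps.
\begin{enumerate}
	\item Assign the rows in $I_{s-1}$ independently and uniformly to blocks $B_1,\dots,B_b$.
	For $c\in H^b$, let $c\cdot y$ be the state obtained by multiplying $y_i$ on the left by $c_j$, for every $j$ and every $i\in B_j$.
	\item Draw independent sets $S_1,\dots,S_K$.
	Each is obtained by deleting a uniformly chosen block from $I_{s-1}$ and taking a $\kappa_s$-thinning of the rest.
	Define
	\begin{align*}
		V_s(c)=\beta\log\Big(f+\frac1K\sum_{k=1}^K a_{S_k}(c\cdot y_{s-1})\Big).
	\end{align*}
	\item Draw $\tau$ uniformly from $\{0,\dots,b^3-1\}$, and make $\tau$ Gibbs steps on $H^b$, starting at $\id$.
	A Gibbs step picks a coordinate uniformly and redraws it with probabilities proportional to $e^{V_s}$.
	Call the result $c^s$, and set $y_s=c^s\cdot y_{s-1}$.
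	\item Draw $j_s$ uniformly from $\{1,\dots,b\}$, and set $I_s=I_{s-1}\setminus B_{j_s}$.
	Let $r_s$ be $e^{V_s(c^s)}$ divided by its average over the $h$ possible values of coordinate $j_s$.
	Record the factor
	\begin{align}\label{eq:factor}
		e_s=\exp\{V_s(\id)-V_s(c^s)\}\,\{\eta+(1-\eta)r_s\}.
	\end{align}
\end{enumerate}
The run ends with an ordinary Monte Carlo test on the remaining rows.
With $y^1,\dots,y^{m-1}$ independent and uniform on $H^N$, its factor is
\begin{align*}
	e_{R+1}=\frac{m\,a_{I_R}(y_R)}{1+\sum_{k<m}a_{I_R}(y^k)}.
\end{align*}
Put $\mathcal{E}_s=e_1\cdots e_s$.
The run \emph{succeeds} if
\begin{align}\label{eq:boundary}
	\max_{1\le s\le R+1}\mathcal{E}_s\ge k_0(R+1)|\mathcal{T}|/\alpha.
\end{align}

The \emph{peeling test} makes $k_0$ independent runs and rejects if one of them succeeds.
Before each run, it draws a $\kappa_0$-thinning $S$ of all rows, and takes as its threshold the largest element $\hat t$ of $\mathcal{T}$ for which $a_S(\id)=1$.
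If there is no such element, the run is skipped.

\subsection{Where the power comes from}
We outline the argument here and give the proof in the Appendix.

Suppose that a random subsample of $n$ active rows is significant with a probability that is not small.
This is a much rarer event than significance of one subsample: the state then lies in a set of uniform probability at most about $\alpha^{|I_s|/n}$ (Lemma~\ref{lem:thin}).

Now there are two possibilities.
If the Gibbs steps drive the state out of this set, then $V_s$ falls and the first factors in \eqref{eq:factor} are large enough to reject.
If they keep the state inside, then they must be biased, by about $L/n$ units of entropy per row.
A biased Gibbs step predicts the transformation of a block from the other blocks, and $r_s$ is the payoff of a bet on this prediction (Lemma~\ref{lem:gibbs}).
Turning a test into a predictor goes back to \citet{yao1982}, and the entropy count is close in spirit to the coding lemma of \citet{paturi1997}.
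The $N-n$ removed rows contribute about $(N/n-1)L$ to $\log\mathcal{E}_{R+1}$, and the final Monte Carlo test contributes $\gamma L$.
The sum reaches $L$ at $N=(2-\gamma)n$.

One difficulty remains, and it is the leak studied by \citet{koninghemerik} and \citet{koning2023}.
A stage only explores the subgroup of transformations that are constant on blocks.
A random element of this subgroup leaves part of the signal in place, so it may stay in a rare set without any bias.
We deal with this by drawing new blocks at every stage.
The leaks of successive subgroups then multiply, and they become negligible after about $\log N$ stages (Lemma~\ref{lem:leak}).
This is why the budget depends on $n$ only through $\log n$.

\section{Discussion}
We have shown that the floor of $1/\alpha$ transformations can be traded for a bounded amount of additional data, and we have found the worst-case rate of exchange for sign-flipping.
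Combined with a Bonferroni correction, Theorem~\ref{thm:upper} gives familywise error control over $p$ hypotheses with a budget per hypothesis that is polynomial in $\log(p/\alpha)$ and $\log n$.
Applied to a maximum statistic, it gives a test of the global null.
We do not obtain a version of the maxT method with strong error control.

Three questions remain open.
The first is how far the exponent $7$ and the constants can be reduced, which decides whether the method can be made practical.
The second is whether the non-random threshold and the grid can be dropped, so that the benchmark is the full-group test even when its critical value fluctuates widely.
The third concerns rotation tests and independence tests for continuous variables.
These are not covered, since our constants depend on the number $h$ of transformations of a single row.

\clearpage
\begin{center}
	{\Large\bf Appendix}
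\end{center}

\section{Proof of Theorem \ref{thm:upper}: budget and level}\label{appn:level}
Throughout the proof of Theorem~\ref{thm:upper}, $C$ and $\lambda$ denote positive constants that depend only on $h$ and $\varepsilon$, and may change between statements.
We take $L$ large in terms of $h$ and $\varepsilon$, and $o(1)$ refers to $L\to\infty$, uniformly in everything else.
We write $\UU$ for probability and expectation under the uniform law on a power of $H$.

\subsection{The tuning constants}
Let $\eta=\varepsilon/40$ and
\begin{align*}
	\beta=\frac{\eta L}{2+\log(4/\eta)},\qquad
	w=2+\frac{2L}{\beta},\qquad
	f=\frac{\eta e^{-w}}{6},\qquad
	\zeta=\frac{\eta fe^{-w}}{8}.
\end{align*}
The numbers $w$, $f$ and $\zeta$ do not depend on $L$.
Let $\delta=\eta f\zeta/4$, and choose $k_0$ with $(1-\eta\zeta/2)^{k_0}\le\eta$.

Put $\rho=\eta/(2h)$ and $\ell=\lceil\log_2N\rceil$.
Let $b$ be the smallest integer with
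\begin{align}\label{eq:b}
	b\ge\beta\log(2/f)
	\qquad\text{and}\qquad
	h\exp\{-2(b-1)\rho^2/h^2\}\le e^{-4L(\ell+1)}.
\end{align}
Then $4L(\ell+1)\le b\le CL\log n$.
Let $R$ be the largest integer with $(1-1/b)^RN\ge(1+\eta)n$.
As $1+\varepsilon\le N/n\le3.5$, we have $1\le R\le2b$ and $\kappa_0\ge1/4$.
Summing a geometric series and using the maximality of $R$ gives
\begin{align}\label{eq:Sigma}
	\Sigma:=\frac1b\sum_{s=1}^R\frac1{\kappa_s}
	=\Big(1-\frac1b\Big)\Big(\frac1{\kappa_0}-1\Big)
	\in[\,1-\gamma+\varepsilon-4\eta,\ 3\,].
\end{align}
Finally, let $K=\lceil4b^3f^{-2}\log h\rceil$ and $m=\lceil e^{(\gamma-2\eta)L}\rceil$.

\subsection{Parts (i) and (ii)}
\begin{proof}
A stage computes $V_s$ at no more than $h(b^3+1)$ points, at a cost of at most $K$ evaluations each.
The budget is therefore at most $k_0\{Rh(b^3+1)K+m+1\}\le C(b^7+\alpha^{-\gamma})$, which proves (i).

For (ii), it suffices to show that $\EE\mathcal{E}_s\le1$ under \eqref{eq:null}, for every fixed threshold and every $s\le R+1$.
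Markov's inequality and a union bound over runs, stages and thresholds then bound the probability of a success by $\alpha$.

Under \eqref{eq:null}, $X$ has the law of $\overline{G}X$.
So we may fix the data and start the run from a uniform state $y_0$.
We condition on the blocks, the sets $S_k$, the numbers $\tau$, the coordinates picked in the Gibbs steps and the indices $j_s$, none of which depends on the state.
In stage $s$, the function $v(y)=\beta\log(f+K^{-1}\sum_ka_{S_k}(y))$ is then a fixed function of the active coordinates.
The first factor in \eqref{eq:factor} is the product of $e^{v(y)-v(y')}$ over the Gibbs steps $y\to y'$.

We claim that at every moment, the current state $y$ and the product $\mathcal{E}$ of the factors collected so far satisfy
\begin{align}\label{eq:invariant}
	\EE[\mathcal{E}\,g(y)]=\UU g\quad\text{for every function $g$ of the active coordinates.}
\end{align}
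This holds at the start.
The kernel $P$ of a Gibbs step satisfies $e^{v(y)}P(y,y')=e^{v(y')}P(y',y)$.
Hence
\begin{align*}
	\sum_{y'}P(y,y')e^{v(y)-v(y')}g(y')=\sum_{y'}P(y',y)g(y').
\end{align*}
As a function of $y$, this depends only on the active coordinates and has uniform mean $\UU g$.
So a Gibbs step preserves \eqref{eq:invariant}.

In step 4, consider the subgroup that multiplies all coordinates in $B_{j_s}$ by a common element of $H$.
The factor $\eta+(1-\eta)r_s$ averages to one over each of its orbits.
A function of the coordinates in $I_s$ is constant on these orbits.
So step 4 preserves \eqref{eq:invariant} as well.

Taking $g=1$ gives $\EE\mathcal{E}_s=1$ for $s\le R$.
If $y_R$ is replaced by an independent uniform state, then $e_{R+1}$ has mean at most one, by exchangeability of that state with $y^1,\dots,y^{m-1}$.
So \eqref{eq:invariant} also gives $\EE\mathcal{E}_{R+1}\le1$.
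\end{proof}

\section{Proof of Theorem \ref{thm:upper}: power}\label{appn:power}
We first prove three lemmas, then analyse a single run, and finally average over the data.
We write $\phi(r)=r\log r-r+1$.
By continuity, and since $\phi(r)\sim(r-1)^2/2$ as $r\to1$,
\begin{align}\label{eq:phi}
	r\log^2r\le C\phi(r)\quad\text{and}\quad(r-1)^2\le C\phi(r)\qquad\text{for }0\le r\le h.
\end{align}

\subsection{Significance of many subsamples is rare}
The following is a form of the inequality of \citet{ahlswede1976} for the erasure channel.
We give a direct proof that is uniform in $\kappa$.

\begin{lem}\label{lem:thin}
Let $S$ be a $\kappa$-thinning of a finite set $I$, with $0<\kappa\le1$.
For each subset $S$ of $I$, let $g_S:H^S\to\{0,1\}$ satisfy $\UU g_S\le e^{-L'}$.
If $A=\{y\in H^I:\EE_S\,g_S(y_S)\ge f\}$ is not empty, then
\begin{align*}
	L'\le(1+\eta)\kappa\log\frac1{\UU(A)}+C\log\frac1f.
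\end{align*}
\end{lem}

\begin{proof}
Let $\omega_i$ indicate that $i\in S$.
Let $z_i=y_i$ if $\omega_i=1$, and $z_i=*$ otherwise.
In this proof, $\KL$ denotes (conditional) relative entropy with respect to the reference law under which $y$ is uniform and $S$ is an independent $\kappa$-thinning.

We first show that every joint law of a single pair $(y_i,\omega_i)$ satisfies
\begin{align}\label{eq:single}
	\KL(z_i)\le(1+\eta)\kappa\,\KL(y_i)+C\,\KL(\omega_i\mid y_i).
\end{align}
Let $r\le h$ be the density of $y_i$ with respect to the uniform law.
Let $v_1=\PP[\omega_i=1\mid y_i]/\kappa$ and $v_0=\PP[\omega_i=0\mid y_i]/(1-\kappa)$, where terms with $v_0$ are omitted if $\kappa=1$.
Then $\KL(y_i)=\UU\phi(r)$ and
\begin{align*}
	\KL(\omega_i\mid y_i)&=\kappa\,\UU[r\phi(v_1)]+(1-\kappa)\,\UU[r\phi(v_0)],\\
	\KL(z_i)&=\kappa\,\UU\phi(rv_1)+(1-\kappa)\,\phi(\UU[rv_0]).
\end{align*}
By Jensen's inequality, $\phi(\UU[rv_0])\le\UU[r\phi(v_0)]$.
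For the other term we use the identity
\begin{align*}
	\phi(rv)=\phi(r)+r\phi(v)+r(v-1)\log r.
\end{align*}
Young's inequality gives $(v-1)x\le\phi(v)+e^x-1-x$ for all real $x$.
Taking $x=\lambda\log r$ with $0<\lambda\le1$ yields
\begin{align*}
	r(v-1)\log r\le\lambda^{-1}r\phi(v)+\lambda h\,r\log^2r.
\end{align*}
By \eqref{eq:phi}, the last term is at most $\eta\phi(r)$ if $\lambda$ is small.
This proves \eqref{eq:single}.

Now draw $y$ uniformly from $A$.
Given $y$, draw $S$ from the thinning law conditioned on $g_S(y_S)=1$.
Then $\KL(\omega\mid y)\le\log(1/f)$ and $\KL(y,\omega)\le\log(1/\UU(A))+\log(1/f)$.
The vector $z$ lies in a set of reference probability at most $e^{-L'}$, so $\KL(z)\ge L'$.

The reference law is a product, so conditioning on more variables can only increase a conditional relative entropy.
By the chain rule and \eqref{eq:single},
\begin{align*}
	\KL(z)&\le\sum_i\KL(z_i\mid y_{<i},\omega_{<i})\\
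	&\le(1+\eta)\kappa\sum_i\KL(y_i\mid y_{<i},\omega_{<i})+C\sum_i\KL(\omega_i\mid y_{\le i},\omega_{<i}).
\end{align*}
The first sum on the right is at most $\KL(y,\omega)$.
The second is at most $\sum_i\KL(\omega_i\mid y,\omega_{<i})=\KL(\omega\mid y)$.
The claim follows.
\end{proof}

\subsection{A biased Gibbs sampler yields a profitable bet}
For a law $\nu$ on a power of $H$, let $D(\nu)$ be its relative entropy with respect to the uniform law.

\begin{lem}\label{lem:gibbs}
Let $V:H^b\to\mathbb{R}$ satisfy $\max V-\min V\le b$.
Generate $c$, $j$ and $r$ from $V$ as in steps 3 and 4, and let $\bar\nu$ be the law of $c$.
Then $\xi=\log\{\eta+(1-\eta)r\}$ satisfies
\begin{align*}
	\EE e^{-\lambda\xi}\le\exp\{-\lambda(1-2\eta)D(\bar\nu)/b+C/b\},
\end{align*}
for constants $\lambda,C>0$ that depend only on $h$ and $\eta$.
\end{lem}

\begin{proof}
Let $\nu_*\propto e^V$, and let $P_j$ be the kernel that redraws coordinate $j$.
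The law $\nu_k$ after $k$ steps satisfies $\nu_{k+1}=b^{-1}\sum_j\nu_kP_j$, and $\bar\nu$ is the average of $\nu_0,\dots,\nu_{b^3-1}$.
Write $r_j(u,c)=h\,\nu_*(c_j=u\mid c_{-j})$, so that $r=r_j(c_j,c)$.
Define the linear functional
\begin{align*}
	d(\nu)=\frac1b\sum_{j=1}^b\EE_{c\sim\nu}\Big[\frac1h\sum_{u\in H}\phi(r_j(u,c))\Big].
\end{align*}

\emph{The steps are biased.}
Let $\nu_{-j}$ be the marginal of $\nu$ without coordinate $j$.
The chain rule gives $b^{-1}\sum_jD(\nu P_j)=b^{-1}\sum_jD(\nu_{-j})+d(\nu)$.
The inequality of \citet{han1978} states that $\sum_jD(\nu_{-j})\le(b-1)D(\nu)$.
As $D$ is convex, we obtain
\begin{align*}
	D(\nu_{k+1})\le(1-1/b)D(\nu_k)+d(\nu_k).
\end{align*}
We average over $k<b^3$, and use convexity again together with $D(\nu_0)=b\log h$.
This gives
\begin{align}\label{eq:bias}
	d(\bar\nu)\ge D(\bar\nu)/b-b^{-2}\log h.
\end{align}

\emph{One more step changes little.}
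The chain rule also gives
\begin{align*}
	\KL(\nu\,\|\,\nu_*)=\KL(\nu\,\|\,\nu P_j)+\KL(\nu P_j\,\|\,\nu_*).
\end{align*}
Averaging over $j$, using convexity and telescoping, we find
\begin{align*}
	\sum_{k<b^3}\frac1b\sum_j\KL(\nu_k\,\|\,\nu_kP_j)\le\KL(\nu_0\,\|\,\nu_*)\le b(1+\log h).
\end{align*}
Let $c'$ be obtained from $c$ by applying $P_j$.
By the inequalities of Pinsker and Jensen, the laws of $(j,c)$ and $(j,c')$ are within $C/b$ in total variation.

\emph{The payoff.}
Let $\psi(r)=\log\{\eta+(1-\eta)r\}$ and $\xi'=\psi(r_j(c_j',c'))$.
Given $(j,c)$, the value $c_j'=u$ has probability $r_j(u,c)/h$.
By concavity, $\psi(r)\ge(1-\eta)\log r$.
Since $r_j(u,c)$ averages to one over $u$, this gives $\EE\xi'\ge(1-\eta)d(\bar\nu)$.
On $[0,h]$ we have $|\psi(r)|\le C|r-1|$, so \eqref{eq:phi} gives $\EE\xi'^2\le Cd(\bar\nu)$.
As $\xi'$ is bounded, for small $\lambda$,
\begin{align*}
	\EE e^{-\lambda\xi'}\le1-\lambda\EE\xi'+\lambda^2\EE\xi'^2\le1-\lambda(1-2\eta)d(\bar\nu).
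\end{align*}
Replacing $\xi'$ by $\xi$ changes the left side by at most $C/b$.
Together with \eqref{eq:bias}, this proves the claim.
\end{proof}

\subsection{Fresh subgroups remove the leak}
From here until Section~\ref{appn:average}, the data and the threshold are fixed.
Call a set of rows $S$ \emph{rare} if $\UU a_S\le e^{-(1-\eta)L}$.
With $S$ a $\kappa_s$-thinning of $I_s$, define
\begin{align*}
	F_s(y)&=\EE_S\,a_S(y),\qquad\qquad \chi_s=\PP_S[S\text{ is not rare}],\\
	A_s&=\big\{y:\EE_S[a_S(y)1\{S\text{ is rare}\}]\ge f\big\}.
\end{align*}
The set $A_s$ is determined by $I_s$, and only restricts the coordinates in $I_s$.
By Lemma~\ref{lem:thin}, for large $L$,
\begin{align}\label{eq:Ls}
	\UU(A_s)\le e^{-L_s},\qquad\text{where } L_s=(1-3\eta)L/\kappa_s\le4L.
\end{align}

Let $\QQ$ be the law of a run in which step 3 is replaced by drawing $c^s$ uniformly from $H^b$, independently of everything else.
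Put
\begin{align*}
	\Psi=(1-\eta)\sum_{s=1}^RL_s1\{y_s\in A_s\}.
\end{align*}

\begin{lem}\label{lem:leak}
We have $\EE_{\QQ}\,e^{\Psi}\le e^{Cb}$.
\end{lem}

\begin{proof}
Let $U_\rho$ be the Markov operator on a power of $H$ that independently keeps each coordinate with probability $\rho$, and otherwise redraws it uniformly.
Let $q=2/\eta$ and $1/q+1/q'=1$.
The general hypercontractivity theorem \citep[Chapter 10]{odonnell2014} states that $U_\varrho$ is a contraction from $L^{q'}(\UU)$ to $L^2(\UU)$, and from $L^2(\UU)$ to $L^q(\UU)$, whenever $0\le\varrho\le(q-1)^{-1/2}h^{1/q-1/2}$.
We apply both parts with $\varrho=\rho^{1/2}=(qh)^{-1/2}$, and obtain
\begin{align}\label{eq:hyper}
	\|U_\rho g\|_q\le\|g\|_{q'}\qquad\text{for all } g.
\end{align}

Condition on all $I_s$ and $j_s$, which fixes the sets $A_s$.
At stage $s$, the rows in $I_s$ are now assigned independently and uniformly to the blocks other than $j_s$.
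Let $\mu_s$ be the empirical distribution on $H$ of $(c^s_j)_{j\ne j_s}$.
Call the stage \emph{leaky} if $\mu_s(u)<(1-\rho)/h$ for some $u\in H$.
The stages are leaky independently.
By Hoeffding's inequality and \eqref{eq:b}, each is leaky with probability at most $e^{-4L(\ell+1)}$.
So the number $\Lambda$ of leaky stages satisfies
\begin{align}\label{eq:leaky}
	\EE_{\QQ}\,e^{4L(\ell+1)\Lambda}\le2^R.
\end{align}

Now condition also on all $c^s$.
Stage $s$ multiplies each coordinate in $I_s$ by an independent draw from $\mu_s$.
If the stage is not leaky, then $\mu_s$ is a mixture that gives weight $1-\rho$ to the uniform law.
Its transition operator $Q_s$ is then the composition of $U_\rho$ with a convolution.
Convolutions contract every norm $\|\cdot\|_q$, so $Q_s$ satisfies \eqref{eq:hyper} too.

The other stages form at most $\Lambda+1$ maximal intervals between the leaky ones.
The leaky stages and the first $\ell$ stages of each interval contribute at most $4L(\ell+1)(\Lambda+1)$ to $\Psi$.

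Consider an interval with more than $\ell$ stages.
Let $s_0$ be its $\ell$th stage and $s_1$ its last.
Given the states before the interval, the active coordinates of $y_{s_0}$ are independent.
Each has density at most $1+h\rho^\ell\le1+h/N$, so their joint density is at most $e^h$.
Put $g_s=\exp\{(1-\eta)L_s1_{A_s}\}$.
By \eqref{eq:Ls}, $\|g_s\|_{1/(1-\eta)}\le2$.
Define $v_{s_1}=1$ and $v_{s-1}=Q_s(g_sv_s)$ for $s_0<s\le s_1$.
As $1/q'=(1-\eta)+1/q$, hypercontractivity and H\"older's inequality give
\begin{align*}
	\|v_{s-1}\|_q\le\|g_sv_s\|_{q'}\le2\|v_s\|_q.
\end{align*}
The conditional expectation of $\prod_{s_0<s\le s_1}g_s(y_s)$, given the states before the interval, is therefore at most $e^h\,\UU v_{s_0}\le e^h2^{s_1-s_0}$.

There are at most $R$ intervals.
Multiplying their bounds shows that the conditional expectation of $e^\Psi$ is at most $(2e^h)^Re^{4L(\ell+1)(\Lambda+1)}$.
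The claim follows from \eqref{eq:leaky}, $R\le2b$ and $4L(\ell+1)\le b$.
\end{proof}

\subsection{A single run}

\begin{prp}\label{prp:run}
If $F_0(\id)\ge\eta$ and $\chi_0\le f\zeta/4$, then a run succeeds with probability at least $\zeta/2$.
\end{prp}

\begin{proof}
Since $|\mathcal{T}|\log n\le e^{\eta L}$ and $R\le CL\log n$, the boundary in \eqref{eq:boundary} is at most $e^{(1+2\eta)L}$.

\emph{Step 1: a martingale.}
Let $\tilde F_s(c)$ be the expectation of $a_{S_1}(c\cdot y_{s-1})$, given the earlier stages and the blocks of stage $s$.
Define
\begin{align*}
	W_s=\sum_{i\le s}\log\frac{f+\tilde F_i(\id)}{f+\tilde F_i(c^i)},
	\qquad
	Y_s=\{f+F_s(y_s)\}\,e^{W_s}.
\end{align*}
Averaging $F_s(y_s)$ over $j_s$ gives $\tilde F_s(c^s)$.
So averaging $Y_s$ over $j_s$ gives $\{f+\tilde F_s(\id)\}e^{W_{s-1}}$, whatever the value of $c^s$.
Averaging $\tilde F_s(\id)$ over the blocks gives $F_{s-1}(y_{s-1})$, because $(1-1/b)\kappa_s=\kappa_{s-1}$.
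Hence $Y_s$ is a martingale, with $Y_0\ge\eta$.

Let $\sigma$ be the first $s$ with $W_s\ge w$, $Y_s\le\eta/2$ or $s=R$.
The increments of $W_s$ are at most $\log(2/f)$, so $Y_\sigma\le4e^w/f$.
As $\EE Y_\sigma\ge\eta$, the event $\Omega=\{Y_\sigma>\eta/2\}$ has probability at least $\eta fe^{-w}/8=\zeta$.
On $\Omega$, either $W_\sigma\ge w$, or $\sigma=R$ and both $W_s<w$ and $Y_s>\eta/2$ hold for all $s\le R$.
By the choice of $f$, one of the following therefore occurs on $\Omega$:
\begin{enumerate}[(a)]
	\item $W_\sigma\ge w$;
	\item $W_R\ge-\log(4/\eta)$, and $F_s(y_s)\ge2f$ for all $s\le R$.
\end{enumerate}

\emph{Step 2: likely events.}
The sequence $\chi_s$ is a non-negative martingale.
By Ville's inequality, with probability at least $1-\zeta/4$,
\begin{align}\label{eq:ev1}
	\max_{s\le R}\chi_s\le f.
\end{align}

By Hoeffding's inequality, the average in the definition of $V_s(c)$ is within $f/R$ of $\tilde F_s(c)$ for all $s$ and $c$, except with probability $2Rh^b\exp(-2Kf^2/R^2)=o(1)$.
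In that case, $V_s(c)$ is within $\beta/R$ of $\beta\log(f+\tilde F_s(c))$, and so
\begin{align}\label{eq:ev2}
	\sum_{i\le s}\{V_i(\id)-V_i(c^i)\}\ge\beta(W_s-2)\qquad\text{for all }s\le R.
\end{align}

Let $\bar\nu_s$ be the law of $c^s$, given the earlier stages and steps 1 and 2 of stage $s$.
Put $D_s=D(\bar\nu_s)$ and $\xi_s=\log\{\eta+(1-\eta)r_s\}$.
By \eqref{eq:b}, Lemma~\ref{lem:gibbs} applies to $V_s$.
It shows that
\begin{align*}
	\exp\Big[\lambda\sum_{i\le s}\{(1-2\eta)D_i/b-\xi_i\}-Cs/b\Big]
\end{align*}
is a supermartingale.
As $R\le2b$, with probability $1-o(1)$,
\begin{align}\label{eq:ev3}
	\sum_{i\le s}\xi_i\ge\frac{1-2\eta}{b}\sum_{i\le s}D_i-\eta L\qquad\text{for all }s\le R.
\end{align}

Next, let $Z_s=\log\{h^b\bar\nu_s(c^s)\}$.
The likelihood ratio of the blocks, the sets $S_k$ and the pairs $(c^s,j_s)$ of a run, with respect to $\QQ$, is $\exp(\sum_sZ_s)$.
So Lemma~\ref{lem:leak} gives $\EE\exp(\Psi-\sum_sZ_s)\le e^{Cb}$.
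By Markov's inequality, $\Psi\le\sum_sZ_s+\eta Lb$ with probability $1-o(1)$.

The conditional mean of $Z_s$ is $D_s$.
That of its negative part is at most one, since $-x\log x\le1$.
Moreover, $0\le Z_s^+/b\le\log h$.
For small $\lambda$, the conditional mean of $\exp(\lambda Z_s^+/b)$ is therefore at most $\exp\{\lambda(1+\eta)(D_s+1)/b\}$.
By the same supermartingale argument, $\sum_sZ_s\le(1+\eta)\sum_sD_s+\eta Lb$ with probability $1-o(1)$.
Combining the two bounds, with probability $1-o(1)$,
\begin{align}\label{eq:ev4}
	\frac{1+\eta}{b}\sum_{s\le R}D_s\ge\frac{\Psi}{b}-2\eta L.
\end{align}

Finally, except with probability $(m-1)e^{-(1-\eta)L}\le e^{-\eta L}$,
\begin{align}\label{eq:ev5}
	I_R\text{ is not rare, or }a_{I_R}(y^k)=0\text{ for all }k<m.
\end{align}
For large $L$, the events $\Omega$ and \eqref{eq:ev1}--\eqref{eq:ev5} hold together with probability at least $\zeta/2$.
We show that the run then succeeds.

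\emph{Step 3: the two cases.}
In case (a), we use \eqref{eq:ev2}, \eqref{eq:ev3} and $D_s\ge0$ to find
\begin{align*}
	\log\mathcal{E}_\sigma\ge\beta(w-2)-\eta L=(2-\eta)L\ge(1+2\eta)L.
\end{align*}

In case (b), \eqref{eq:ev1} implies that $y_s\in A_s$ for all $s$.
So $\Psi/b=(1-\eta)(1-3\eta)L\Sigma$.
By \eqref{eq:ev3}, \eqref{eq:ev4} and \eqref{eq:Sigma},
\begin{align*}
	\sum_{s\le R}\xi_s\ge(1-7\eta)L\Sigma-3\eta L\ge(1-\gamma+\varepsilon-28\eta)L.
\end{align*}
By \eqref{eq:ev2} and the choice of $\beta$, the first factors in \eqref{eq:factor} contribute at least $-\eta L$ to $\log\mathcal{E}_R$.
As $\kappa_R=1$, the fact that $y_R\in A_R$ means that $I_R$ is rare and $a_{I_R}(y_R)=1$.
So \eqref{eq:ev5} gives $e_{R+1}=m\ge e^{(\gamma-2\eta)L}$.
In total,
\begin{align*}
	\log\mathcal{E}_{R+1}\ge(1+\varepsilon-31\eta)L\ge(1+2\eta)L,
\end{align*}
and the run succeeds.
\end{proof}

\subsection{Averaging over the data}\label{appn:average}
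\begin{proof}[Proof of part (iii)]
Let $t\in\mathcal{T}$ satisfy \eqref{eq:bench}.
If $T(X^n)\ge t$, then $\pi_t(X^n)\ge h^{-n}$.
So if $h^{-n}>\alpha^{1-\delta}$, then $\PP[T(X^n)\ge t]\le\delta\le\varepsilon$ and there is nothing to prove.
Otherwise $n\ge(1-\delta)L/\log h$ is large.
A $\kappa_0$-thinning of all rows has expected size at least $(1+\eta)n$.
By Chebyshev's inequality, it then has at least $n$ elements with probability at least $1-\eta$.

We now show the threshold as a superscript.
The rows are i.i.d.\ and $\delta\le\eta$, so
\begin{align*}
	\EE F_0^t(\id)\ge\PP[T(X^n)\ge t]-\eta
	\qquad\text{and}\qquad
	\EE\chi_0^t\le\delta=\eta f\zeta/4.
\end{align*}
Since $F_0^t\le1$, the data satisfy both $F_0^t(\id)\ge2\eta$ and $\chi_0^t\le f\zeta/4$ with probability at least $\PP[T(X^n)\ge t]-4\eta$.
Fix such data.

For every $t'\in\mathcal{T}$, the threshold $\hat t$ of a run is at least $t'$ with probability $F_0^{t'}(\id)$.
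So $\hat t\ge t$ with probability at least $2\eta$.
Applying the same fact to the smallest $t'$ with $F_0^{t'}(\id)<\eta$, if there is one, shows that $F_0^{\hat t}(\id)<\eta$ has probability at most $\eta$.
Moreover, $\chi_0^{t'}$ is non-increasing in $t'$.
Hence Proposition~\ref{prp:run} applies to $\hat t$ with probability at least $\eta$.

Each run thus succeeds with probability at least $\eta\zeta/2$.
By the choice of $k_0$, the test rejects with probability at least $1-\eta$ for these data.
Its power is at least $\PP[T(X^n)\ge t]-5\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $L=\log(1/\alpha)$ and $\eta=\varepsilon/6$.
Define
\begin{align*}
	z=\sqrt{2(1+\eta)L},\qquad t=z+1,\qquad \mu_0=\sqrt{2(1+2\eta)L/n}.
\end{align*}
Choose $C$ so that $n\ge CL$ implies $\mu_0^2\le\eta/2$.
For a set of columns $J$ and a matrix $x$ with $r$ rows, let
\begin{align*}
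	T_J(x)=\max\Big\{z,\ \max_{j\in J}r^{-1/2}\sum_{i=1}^rx_{ij}\Big\}.
\end{align*}
This is a convex function of $x$.
Let $\mu^j$ be the vector with entry $\mu_0$ in position $j$ and zeros elsewhere.
Below, $o(1)$ refers to $L\to\infty$ for fixed $\varepsilon$.

\emph{The benchmark.}
Take the statistic $T_{\{j\}}$ and the mean $\mu^j$.
As $\sqrt n\mu_0-t\to\infty$, we have $T_{\{j\}}(X^n)\ge t$ with probability $1-o(1)$.
By Hoeffding's inequality,
\begin{align*}
	\pi_t(X^n)\le\exp\Big(-\frac{nt^2}{2\sum_{i\le n}X_{ij}^2}\Big).
\end{align*}
This is at most $\alpha$ if $\sum_{i\le n}X_{ij}^2\le(1+\eta)n$, which has probability $1-o(1)$.

\emph{Additional columns go unnoticed.}
Fix a level $\alpha$ black-box test with budget $e^{\gamma L}$, and let $k=\lceil e^{(1-\gamma)L}\rceil$.
Draw $j$ uniformly from the $p$ columns, and draw $N$ rows with mean $\mu^j$.
Let $J$ consist of $j$ and $k-1$ other columns, chosen uniformly and independently of the data.
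We run the test with the statistics $T_{\{j\}}$ and $T_J$, on the same data and with the same internal randomness.

There are finitely many possible evaluations $(G,S)$, and their number does not depend on $p$.
For each of them, the standardized sums of the columns other than $j$ are independent standard Gaussians.
Each exceeds $z$ with probability at most $e^{-z^2/2}/2$.
So we can choose $p\ge k$, independently of the test, such that the following holds with probability at least $1-\eta$: for every $(G,S)$, at most a fraction $e^{-z^2/2}$ of these columns exceeds $z$.

Condition on such data, on $j$ and on the internal randomness.
This fixes the evaluations made with $T_{\{j\}}$.
The two executions coincide unless a column in $J\setminus\{j\}$ exceeds $z$ in one of these evaluations.
That has probability at most
\begin{align*}
	e^{\gamma L}(k-1)e^{-(1+\eta)L}\le e^{-\eta L}.
\end{align*}
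The two rejection probabilities therefore differ by at most $\eta+o(1)$.

\emph{The test has no power with $T_J$.}
Given $J$, the index $j$ is uniform on $J$.
The likelihood ratio of the data with respect to i.i.d.\ $\mathcal{N}(0,I_p)$ rows is
\begin{align*}
	\mathcal{L}=\frac1k\sum_{l\in J}\exp(\theta Z_l-\theta^2/2),
	\qquad\theta=\sqrt N\mu_0,\qquad Z_l=N^{-1/2}\sum_{i\le N}X_{il}.
\end{align*}
Here $\theta^2/2\le(2-\gamma-\varepsilon+4\eta)L$.
The term with $l=j$ equals $\exp(\theta^2/2+\theta Z)$ for a standard Gaussian $Z$.
It is at most $e^{(2-\gamma-\varepsilon+5\eta)L}$ with probability $1-o(1)$.
The other terms have mean one, so they contribute at most $e^{\eta L}$ to $\mathcal{L}$ with probability $1-o(1)$.
As $\varepsilon=6\eta$, we conclude that $\mathcal{L}\le2e^{(1-\eta)L}$ with probability $1-o(1)$.

Standard Gaussian rows satisfy \eqref{eq:null}, and the test has level $e^{-L}$ for the statistic $T_J$.
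By a change of measure, it rejects with probability at most $2e^{-\eta L}+o(1)=o(1)$ when it is run with $T_J$.

With $T_{\{j\}}$, its power averaged over $j$ is therefore at most $\eta+o(1)\le\varepsilon$.
So the power is at most $\varepsilon$ for some $j$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:bahadur} and \ref{cor:two}}
\begin{proof}[Proof of Corollary \ref{cor:bahadur}]
Let $N_0$ be the number of rows and $n=\lfloor N_0/(2+\varepsilon/2)\rfloor$.
Let $\mathcal{T}$ consist of the multiples of $1/L$ in $[-L,L]$.
We apply Theorem~\ref{thm:upper} with $\gamma=0$ and $\varepsilon/2$ in place of $\varepsilon$, and ignore any unused rows.
As $n=O(L)$, the condition on the grid holds for small $\alpha$, and the budget is as claimed.

The ratio $n\Gamma(t_*)/L$ has a limit above one.
By continuity, so does $n\Gamma(t_0)/L$ for some $t_0<t_*$.
Let $t$ be the smallest point of $\mathcal{T}$ above $t_0$.
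With probability tending to one, $\pi_t(X^n)\le\pi_{t_0}(X^n)\le\alpha$ and $T(X^n)\ge t$.
The power is therefore at least $1-\varepsilon/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Draw independent uniform labels from the cyclic group $H=\{1,\dots,h\}$.
Pair each label with the next unused observation from the first sample if the label is at most $a$, and from the second sample otherwise.
Let $H$ act on these pairs by shifting the label.

If both samples were infinite, the pairs would be i.i.d., and they would satisfy \eqref{eq:null} whenever $P_1=P_2$.
After uniform shifts, the labels are independent of the observations, which have law $(n_1P_1+n_2P_2)/n$.

Let $n'=\lceil(1+\varepsilon/10)n\rceil$.
On $n'$ pairs, let $T'$ be the value of $T$ on the first $n_1$ observations with a label at most $a$ and the first $n_2$ other observations.
If there are too few of either, let $T'=\min\mathcal{T}-1$.
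Then $T'$ satisfies \eqref{eq:oracle} at $t$, and $\PP[T'\ge t]\ge\PP[T\ge t]-\varepsilon/4$ for large $n$.

We apply Theorem~\ref{thm:upper} to $T'$ with $n'$ and $\varepsilon/10$.
Its condition on the grid holds for $n'$ once the constant $\delta$ of the corollary is half that of the theorem and $\alpha_0$ is small.
The test needs at most $(2-\gamma+\varepsilon/2)n$ pairs for large $n$.
We do not reject if a sample runs out before these pairs are formed.
This preserves the level, and by Chebyshev's inequality it lowers the power by at most $\varepsilon/4$ for large $n$.
\end{proof}

\end{document}
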